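# Convex ordered median problem with ℓ_p-norms: the median in nearly linear time for p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every real $p\ge2$, the median problem with $M$ weighted demand points in $\mathbb R^n$ and $\ell_p$ distances can be solved to relative error $\varepsilon$ by a randomized algorithm in $O(pMn\log^{O(1)}(pMn/\varepsilon))$ real operations. The method reduces the problem to ordinary minimum cost flows. For $p>2$ and unbounded dimension, we prove that Weiszfeld-type schemes need a number of iterations polynomial in $1/\varepsilon$. Finally, for $1<p<\infty$, we reduce dense systems of linear inequalities in linear time to the convex ordered median problem with any prescribed non-constant $\lambda$-weights, at an accuracy that depends polynomially on their smallest positive increment.

*Keywords:* Continuous location; Ordered median problem; Weiszfeld algorithm; $\ell_p$-norms; Network flows

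## 1. Introduction

A location model is useful to the extent that its solution can be computed. The median, or Fermat–Weber, problem owes much of its popularity to the algorithm of Weiszfeld [1], whose iterations cost no more than reading the data. The ordered median problem [2] multiplies each weighted distance by a coefficient that depends on its rank. It thereby contains the median, center, cent-dian and $k$-centrum problems.

Espejo, Rodríguez-Chía and Valero [3] carried Weiszfeld's scheme over to the planar convex ordered median problem with $\ell_p$ distances. They assumed $p\in[1,2]$, because global convergence was not available for $p>2$ even for the median. Their work raises two questions. Can the range $p>2$ be handled at a cost comparable to that of a few Weiszfeld iterations? And can every choice of rank coefficients be handled about as quickly as the median?

The first question has a long history. The generalized Weiszfeld iteration [4,5] loses its descent property for $p>2$, and stepsizes that repair it were studied in [6,7]. Polynomial algorithms come from conic programming; see [8] for the median and [9,10] for ordered medians. For $M$ points in $\mathbb R^n$, cutting plane methods [11] take $O(Mn^2+n^3)$ operations up to logarithmic factors. Cohen et al. [12] obtained the bound $O(Mn\log^3(M/\varepsilon))$ for the Euclidean median. To our knowledge, no comparable bound was known for any finite $p>2$.

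We prove the following results.

1. For every real $p\ge2$, a randomized algorithm solves the median problem to relative error $\varepsilon$ in $O(pMn\log^{O(1)}(pMn/\varepsilon))$ real operations (Theorem 5.1). The bound does not depend on the weights or on the position of the demand points. For fixed $p$, it is the size of the input times a polylogarithmic factor.
2. For $p>2$ and unbounded dimension, Weiszfeld-type schemes need $\Omega_p(\varepsilon^{-(p-2)/(2p+2)})$ iterations in the worst case, whatever the stepsizes and the smoothing (Theorem 6.1).
3. For $1<p<\infty$, every non-constant choice of rank coefficients is at least as hard, at high accuracy, as solving about $M/4$ dense linear inequalities (Theorem 6.2). The accuracy required depends polynomially on the smallest positive increment of the coefficients.

Thus, for fixed $p\ge2$ and coefficients with polylogarithmically many bits, the median is the only convex ordered median problem that can be solved to high accuracy in nearly linear time, unless dense linear programs can be too.

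The algorithm rests on three observations. The distances from the demand points to a point halfway to the optimum can be predicted up to a constant factor. Once they are predicted, the problem behaves like a sum of squares of two-variable linear forms plus a separable function. Such a function can be minimized with ordinary network flows.

Several tools are borrowed. We use iterative refinement for $p$-th powers [13] inside boxes, as is done for matrix scaling in [14]. We also use the diagonal scaling of M-matrices [15,16], Gremban's doubling of variables [17], and dual network flows [18]. The closest precedent for our subproblem is [19], which treats a Laplacian with one-sided bounds and a special class of separable terms, and which also rounds breakpoints geometrically. Linear programs with the same two-variable pattern can be solved in $O(Mn+(M+n)^{3/2})$ time up to logarithmic factors [20]. That bound is not nearly linear when $M$ is much larger than $n^2$, the usual situation in location analysis.

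Section 2 fixes the model, and Section 3 replaces the median problem by approximated problems on boxes. Section 4 develops a procedure for these problems. Section 5 gives the algorithm and its complexity, and Section 6 the two negative results. We finish with some conclusions and an appendix of technical lemmas.

## 2. The model

Let $a_1,\dots,a_M\in\mathbb R^n$ be demand points with weights $\omega_i>0$, and let $0\le\lambda_1\le\dots\le\lambda_M=1$. For $y\in\mathbb R^M$ write
$$\operatorname{OM}(y)=\max_{\sigma}\sum_{i=1}^M\lambda_iy_{\sigma_i},$$
where $\sigma$ ranges over all permutations. The maximum is attained by sorting $y$ in non-decreasing order. The convex ordered median problem is
$$\min_{x\in\mathbb R^n}F(x)=\operatorname{OM}(d_1(x),\dots,d_M(x)),\qquad d_i(x)=\omega_i\|x-a_i\|_p. \tag{1}$$
For constant $\lambda$ it becomes the median problem
$$\min_{x\in\mathbb R^n}f(x)=\sum_{i=1}^M\omega_i\|x-a_i\|_p. \tag{2}$$

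**Definition 2.1.** For $0<\varepsilon\le1/2$, a point is *$\varepsilon$-optimal* if its objective value is at most $1+\varepsilon$ times the minimum.

We count arithmetic operations, comparisons and powers of real numbers at unit cost. We write $s_+=\max\{s,0\}$ and $\|w\|_K=(w^{\mathrm T}Kw)^{1/2}$, and we take $0^0=1$.

Three published results will be used. The first two are randomized and succeed with probability at least $1-\pi$, for any prescribed $\pi\in(0,1/2)$.

- **(A)** [21] Let $K$ be a symmetric positive definite, diagonally dominant matrix with $m$ nonzero entries. Given $b$, a vector $w$ with $\|w-K^{-1}b\|_K\le\frac14\|K^{-1}b\|_K$ can be computed in $O(m\log^{O(1)}(m/\pi))$ operations.
- **(B)** [22] Let $L$ be the Laplacian of a weighted graph with $N$ nodes and $m$ edges. In $O((m+N)\log^{O(1)}(N/\pi))$ operations one can compute a reweighted subgraph with $O(N\log^{O(1)}(N/\pi))$ edges whose Laplacian $H$ satisfies $L\preceq H\preceq2L$.
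- **(C)** [23] Consider a bipartite network with $m$ arcs, $n_1$ nodes on its smaller side, and integer costs of absolute value at most $C$. A minimum cost circulation can be computed in $O(n_1m\log^2(2+n_1C))$ operations.

In Sections 3–5 we assume $p\ge2$.

## 3. The approximated median problem

After a translation and a rescaling we may assume that
$$\sum_i\omega_i=1,\qquad\sum_i\omega_ia_i=0,\qquad f(0)=1,$$
since the case $f(0)=0$ is trivial. Let $x^*$ be an optimal solution of (2), and let $f^*=f(x^*)$. The function $f$ is $1$-Lipschitz for $\|\cdot\|_p$, and $\|x\|_p\le f(x)$. Hence $1\le f^*+\|x^*\|_p\le2f^*$, so
$$f^*\ge\tfrac12,\qquad\text{and}\qquad\|x-x^*\|_p\le2\ \text{ whenever } f(x)\le1. \tag{3}$$

We introduce a positive variable $t_i$ for each distance and define
$$\Phi(x,t)=\sum_{i=1}^M\omega_i\left(\frac{p-1}{p}\,t_i+\frac{\|x-a_i\|_p^p}{p\,t_i^{p-1}}\right).$$
Young's inequality gives $\Phi(x,t)\ge f(x)$. Moreover,
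$$\Phi(x,t)\le\sum_i\omega_it_i\qquad\text{if } \|x-a_i\|_p\le t_i\text{ for all }i. \tag{4}$$

Given $\bar x\in\mathbb R^n$ and $r>0$, put $T_i=\|\bar x-a_i\|_p+r$ and
$$B(\bar x,r)=\{(x,t):\ \|x-\bar x\|_\infty\le r,\ \ T_i/6\le t_i\le T_i\ \text{ for all } i\}.$$
The approximated problem is to minimize $\Phi$ over this box. The following lemma shows that a single value of $r$ serves all the demand points at once.

**Lemma 3.1.** *If $r/2\le\|\bar x-x^*\|_p\le r$, then*
$$\min_{B(\bar x,r)}\Phi\le\tfrac12\bigl(f(\bar x)+f^*\bigr).$$

**Proof.** Take $x=(\bar x+x^*)/2$ and $t_i=(\|\bar x-a_i\|_p+\|x^*-a_i\|_p)/2$. The triangle inequality gives $t_i\le T_i$ and
$$2t_i\ge\max\{\|\bar x-a_i\|_p,\ r/2\}\ge T_i/3.$$
Thus $(x,t)\in B(\bar x,r)$. Since $\|x-a_i\|_p\le t_i$, the result follows from (4). □

## 4. Iterative procedure

Fix a box $B=B(\bar x,r)$ and let $\Phi_B$ be the minimum of $\Phi$ on $B$. We first construct a local model whose minimization reduces $\Phi-\Phi_B$ by a fixed fraction. We then show how to minimize that model.

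### 4.1. The local model

Let $z=(x,t)\in B$. A move $\zeta=(h,\tau)\in\mathbb R^n\times\mathbb R^M$ leads to the point
$$z\oplus\zeta=\bigl(x+h,\ (t_i(1+\tau_i))_{i=1}^M\bigr).$$
The moves that stay in $B$ form a box $Z$ containing $0$. On $Z$ we have $|h_j|\le2r$ and $1/6\le1+\tau_i\le6$.

Put $\phi(u)=|u|^p/p$ and $R(u,s)=\phi(u+s)-\phi(u)-\phi'(u)s$, and define
$$c_i=\omega_it_i,\qquad u_{ij}=\frac{x_j-a_{ij}}{t_i},\qquad s_{ij}=\frac{h_j}{t_i}-u_{ij}\tau_i .$$
Then $\Phi(z)=\sum_ic_i\bigl(\frac{p-1}p+\sum_j\phi(u_{ij})\bigr)$. The move replaces $c_i$ by $c_i(1+\tau_i)$ and $u_{ij}$ by $u_{ij}+s_{ij}/(1+\tau_i)$. Therefore
$$\Phi(z\oplus\zeta)-\Phi(z)=g(\zeta)+D(\zeta), \tag{5}$$
where
$$g(\zeta)=\sum_ic_i\Bigl(\tfrac{p-1}{p}\tau_i+\sum_j\bigl(\phi(u_{ij})\tau_i+\phi'(u_{ij})s_{ij}\bigr)\Bigr)$$
is linear in $\zeta$, and
$$D(\zeta)=\sum_{i,j}c_i(1+\tau_i)\,R\Bigl(u_{ij},\frac{s_{ij}}{1+\tau_i}\Bigr).$$

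We need the following variant of the estimates in [13].

**Lemma 4.1.** *For all real $u$ and $s$,*
$$\tfrac18s^2\max\{|u|,|s|/4\}^{p-2}\le R(u,s)\le\tfrac p2s^2(|u|+|s|)^{p-2}.$$

**Proof.** Taylor's formula gives
$$R(u,s)=(p-1)s^2\int_0^1(1-\theta)|u+\theta s|^{p-2}\,d\theta,$$
and the upper bound follows. If $|s|\le4|u|$, then $|u+\theta s|\ge(1-4\theta)|u|$ on $[0,1/4]$. Integrating over this interval yields $R\ge\frac3{16}s^2|u|^{p-2}$. If $|s|>4|u|$, then $|u+\theta s|\ge|s|/4$ on $[1/2,1]$, which yields $R\ge\frac18s^2(|s|/4)^{p-2}$. □

The remainder thus has a quadratic regime and a $p$-th power regime. The key point is that the second regime can be described without the variables $\tau_i$. Let $\kappa=1/(480p)$ and define
$$\hat h_{ij}=\Bigl(\frac{|h_j|}{t_i}-\frac{|u_{ij}|}{8p}\Bigr)_+,\qquad P(\zeta)=2p\sum_{i,j}c_i\Bigl(|u_{ij}|^{p-2}s_{ij}^2+4(4p)^{p-2}\,\hat h_{ij}^{\,p}\Bigr). \tag{6}$$

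**Lemma 4.2.** *The following properties hold.*

(i) *$D(\zeta)\le P(\zeta)$ for all $\zeta\in\kappa Z$.*

(ii) *$P(\kappa\zeta)\le\kappa D(\zeta)$ for all $\zeta\in Z$.*

**Proof.** We compare the sums term by term, omitting the indices and the factor $c_i$. On $\kappa Z$ we have $|\tau|\le5\kappa\le1/(8p)$. Consequently,
$$|s|-\frac{|u|}{4p}\le\hat h\le|s|\qquad\text{on }\kappa Z. \tag{7}$$

(i) Here $1+\tau\ge15/16$. Also $|u|+2|s|\le(1+1/p)\max\{|u|,2p|s|\}$ and $(1+1/p)^{p-2}<3$. By Lemma 4.1, the term of $D$ is at most
$$\tfrac{8p}{15}s^2(|u|+2|s|)^{p-2}\le2p\,s^2\max\{|u|,2p|s|\}^{p-2}.$$
If $2p|s|\le|u|$, this is the quadratic part of the term of $P$. Otherwise (7) gives $|s|\le2\hat h$, and the expression is at most $2p\cdot4(4p)^{p-2}\hat h^p$.

(ii) Let $s$ correspond to $\zeta$. By (7), the value of $\hat h$ at $\kappa\zeta$ is at most $\kappa|s|$. Since $4p\kappa=1/120$, the term of $P(\kappa\zeta)$ is at most
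$$10p\kappa^2s^2\max\{|u|,|s|/120\}^{p-2}.$$
By Lemma 4.1 and $1+\tau\le6$, the term of $D(\zeta)$ is at least
$$\tfrac1{48}s^2\max\{|u|,|s|/24\}^{p-2}.$$
The claim follows because $480p\kappa^2=\kappa$. □

**Corollary 4.1.** *If $\zeta\in\kappa Z$ minimizes $g+P$ over $\kappa Z$ up to an additive error $\eta$, then $z\oplus\zeta\in B$ and*
$$\Phi(z\oplus\zeta)-\Phi_B\le(1-\kappa)\bigl(\Phi(z)-\Phi_B\bigr)+\eta.$$

**Proof.** We have $\kappa Z\subseteq Z$. Let $\zeta^*\in Z$ lead to a minimizer of $\Phi$ on $B$. By (5) and Lemma 4.2,
$$\Phi(z\oplus\zeta)-\Phi(z)\le(g+P)(\zeta)\le(g+P)(\kappa\zeta^*)+\eta\le\kappa(g+D)(\zeta^*)+\eta.$$
Finally, $(g+D)(\zeta^*)=\Phi_B-\Phi(z)$. □

### 4.2. Minimizing the local model

Each $s_{ij}$ involves only $h_j$ and $\tau_i$, and each $\hat h_{ij}$ involves only $h_j$. The model therefore has the form considered in the next theorem.

**Theorem 4.1.** *Let $N=M+n$, $U\ge1$ and $\eta,\pi\in(0,1/2)$. Consider*
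$$E(z)=\sum_{i=1}^M\sum_{j=1}^n(\alpha_{ij}z_j-\beta_{ij}z_{n+i})^2+\sum_{v=1}^N\chi_v(z_v),\qquad z_v\in I_v,$$
*where $|\alpha_{ij}|,|\beta_{ij}|\le U$, each $I_v\subseteq[-1,1]$ is a closed interval containing $0$, and $\chi_v$ is convex and $U$-Lipschitz on $I_v$. Suppose that evaluating all the functions $\chi_v$, each at one point, takes $O(Mn)$ operations. Then, with probability at least $1-\pi$, a feasible point with $E(z)\le\min E+\eta$ can be found in*
$$O\bigl(Mn\log^{O(1)}(NU/(\eta\pi))\bigr)$$
*operations.*

In the proof and in Appendix A, a quantity is called *moderate* if its absolute value is bounded by a fixed polynomial in $NU/\eta$. The notation $\tilde O$ hides a fixed power of $\log(NU/(\eta\pi))$. There are $\tilde O(1)$ calls to (A) and (B), and we divide the failure probability among them.

**Proof.** *Step 1: equalizing the coefficients.* Write the quadratic part of $E$ as $z^{\mathrm T}Az$. Obtain $\bar A$ from $A$ by replacing each off-diagonal entry $A_{vv'}$ by $-|A_{vv'}|$. Each pair of variables occurs in at most one square, so
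$$z^{\mathrm T}\bar Az=\sum_{i,j}(|\alpha_{ij}|z_j-|\beta_{ij}|z_{n+i})^2\ge0.$$
Lemma A.1 provides $0<\theta\le\eta/(2N)$ and a positive vector $y$ with $(\bar A+\theta I)y>0$. All $y_v$ and $1/y_v$ are moderate.

Adding $\theta\|z\|_2^2$ to $E$ changes it by at most $\eta/2$. Substitute $z_v=y_vw_v$ and put
$$k_{vv'}=|A_{vv'}|y_vy_{v'},\qquad b_v=y_v\bigl((\bar A+\theta I)y\bigr)_v>0,\qquad\psi_v(s)=\chi_v(y_vs)+b_vs^2.$$
The perturbed objective becomes
$$E_1(w)=\sum_{\{v,v'\}}k_{vv'}(w_v-\varsigma w_{v'})^2+\sum_v\psi_v(w_v).$$
Here the first sum runs over the pairs with $A_{vv'}\ne0$, and $\varsigma=-\operatorname{sign}A_{vv'}$ depends on the pair. It suffices to minimize $E_1$ up to $\eta/2$.

*Step 2: removing the signs.* Take two copies $w_v^+,w_v^-$ of each variable, with $w_v^+$ and $-w_v^-$ in the domain of $\psi_v$. Define
$$E_2=\frac12\sum_{\{v,v'\}}k_{vv'}\Bigl[(w_v^+-w_{v'}^{\varsigma})^2+(w_v^--w_{v'}^{-\varsigma})^2\Bigr]+\frac12\sum_v\bigl[\psi_v(w_v^+)+\psi_v(-w_v^-)\bigr].$$
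Then $E_2(w,-w)=E_1(w)$. By convexity, $E_1\bigl((w^+-w^-)/2\bigr)\le E_2(w^+,w^-)$. Hence it suffices to minimize $E_2$ up to $\eta/2$. After renaming,
$$E_2(w)=w^{\mathrm T}Lw+\sum_v\psi_v(w_v),$$
where $L$ is the Laplacian of a bipartite graph with sides of sizes $2n$ and $2M$. The edge weights, the lengths of the domains and the Lipschitz constants are all moderate.

*Step 3: a sparse piecewise linear bound.* By (B), compute a subgraph with $\tilde O(N)$ edges and Laplacian $H$ such that $L\preceq H\preceq2L$. Its weights are moderate. At a feasible point $w$, define the convex functions
$$\rho_v(s)=2(Lw)_vs+\psi_v(w_v+s)-\psi_v(w_v).$$
For every feasible step $\Delta$,
$$E_2(w+\Delta)-E_2(w)=\Delta^{\mathrm T}L\Delta+\sum_v\rho_v(\Delta_v)\le\Delta^{\mathrm T}H\Delta+\sum_v\rho_v(\Delta_v). \tag{8}$$
The right-hand side is a sum of $\tilde O(N)$ terms $\xi(\Delta_v-\Delta_{v'})$ or $\xi(\Delta_v)$. Each $\xi$ is convex and vanishes at $0$. It has a moderate Lipschitz constant $K$ on an interval of moderate length that contains all feasible values of its argument.

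Let $\hat\xi\ge\xi$ be the piecewise linear interpolant of $\xi$ at $0$, at the endpoints of the interval, and at the points $\pm2^l\mu$, $l\ge0$, that lie in it. We claim that
$$\hat\xi(s/2)\le\tfrac12\xi(s)+K\mu. \tag{9}$$
For $|s|<\mu$ this follows from the Lipschitz bound. Otherwise there is an interpolation node $b$ between $s/2$ and $s$, and convexity gives $\hat\xi(s/2)\le\frac{s}{2b}\xi(b)\le\frac12\xi(s)$.

Choose $\mu$, with $1/\mu$ moderate, so that the errors $K\mu$ add up to at most $\eta/32$. Let $J(\Delta)$ be the sum of the interpolants. Each has $\tilde O(1)$ pieces, and $J$ is constructed in $\tilde O(Mn)$ operations.

*Step 4: convergence.* Let $w+\Delta^*$ minimize $E_2$. By (9), $H\preceq2L$ and convexity,
$$J(\Delta^*/4)\le\frac12\Bigl(\frac14\Delta^{*\mathrm T}H\Delta^*+\sum_v\rho_v(\Delta_v^*/2)\Bigr)+\frac\eta{32}\le\frac14\bigl(\min E_2-E_2(w)\bigr)+\frac\eta{32}.$$
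By Lemma A.2, we can find a feasible $\Delta$ minimizing $J$ up to $\eta/32$ in $\tilde O(Mn)$ operations. Then (8) gives
$$E_2(w+\Delta)-\min E_2\le\tfrac34\bigl(E_2(w)-\min E_2\bigr)+\eta/16.$$
The error at $w=0$ is moderate, so $\tilde O(1)$ such steps reduce it to $\eta/2$. □

## 5. The algorithm and properties

We now assemble the procedure. Normalize the data as in Section 3, and set
$$\eta=\kappa\varepsilon/16,\qquad l_0=\lceil\kappa^{-1}\ln(48/\varepsilon)\rceil,\qquad x^0=0.$$
For $k=0,\dots,\lceil\log_{4/3}(1/\varepsilon)\rceil-1$, perform the following two steps.

1. For each $r\in\{2,1,\frac12,\dots\}$ with $r\ge\varepsilon/2$, start from the point $z=(x^k,T)$ of $B(x^k,r)$. Repeat $l_0$ times: minimize $g+P$ over $\kappa Z$ up to $\eta$ by Theorem 4.1, and replace $z$ by $z\oplus\zeta$. Record the $x$-part of the last point.
2. Among $x^k$ and the recorded points, let $x^{k+1}$ be one with the least value of $f$.

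**Theorem 5.1.** *Let $p\ge2$ be real. With probability at least $1-\varepsilon/(Mn)$, the algorithm returns an $\varepsilon$-optimal solution of Problem (2) in*
$$O\bigl(p\,Mn\log^{O(1)}(pMn/\varepsilon)\bigr)$$
*operations. The implied constants are absolute.*

**Proof.** The algorithm makes $O(p\log^3(1/\varepsilon))$ calls to Theorem 4.1. We divide the failure probability among them and assume that all succeed.

Consider one box $B=B(x^k,r)$. Since $f(x^k)\le1$ and $r\le2$, inequality (4) shows that the starting value of $\Phi$ is at most $\sum_i\omega_iT_i\le3$. By Corollary 4.1, after $l$ moves
$$\Phi(z)-\Phi_B\le(1-\kappa)^l(3-\Phi_B)+\varepsilon/16.$$
Hence $\Phi(z)\le4$ throughout, and the last point satisfies $\Phi(z)\le\Phi_B+\varepsilon/8$.

We next check the hypotheses of Theorem 4.1 in the variables $(h/r,\tau)$, which lie in $[-1,1]$ on $\kappa Z$. We have
$$\frac r{t_i}\le6,\qquad\sum_ic_i\le3,\qquad\sum_{i,j}c_i|u_{ij}|^p\le p\,\Phi(z)\le4p.$$
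It follows that $c_i|u_{ij}|^a\le3+4p$ for $0\le a\le p$. This bounds the coefficients of $g$ and of the squares in (6) by a fixed polynomial in $pMn$.

On $\kappa Z$ we also have $4p\,\hat h_{ij}\le48p\kappa<1$. The derivative of the term $8p\,c_i(4p)^{p-2}\hat h_{ij}^{\,p}$ with respect to $h_j/r$ is therefore at most $12p\,c_i$ in absolute value. Thus $U$ can be taken polynomial in $pMn$. The separable part costs $O(M)$ to evaluate for each $h_j$, and it is linear in each $\tau_i$. The operation count follows.

It remains to bound the error. Suppose that $f(x^k)-f^*>\varepsilon/2$. By the Lipschitz property and (3), $\varepsilon/2<\|x^k-x^*\|_p\le2$. So one of the radii in Step 1 satisfies the hypothesis of Lemma 3.1. Since $f\le\Phi$,
$$f(x^{k+1})-f^*\le\tfrac12\bigl(f(x^k)-f^*\bigr)+\varepsilon/8\le\tfrac34\bigl(f(x^k)-f^*\bigr).$$
The initial error is at most $1/2$, and the error never increases. The final error is therefore at most $\varepsilon/2\le\varepsilon f^*$. □

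## 6. Computational limits

We now show that neither the change of method nor the restriction to constant $\lambda$ is an artifact of the analysis.

### 6.1. Weiszfeld-type schemes

The hyperbolic approximation $f_\mu$ of $f$ replaces each $|x_j-a_{ij}|$ by $((x_j-a_{ij})^2+\mu^2)^{1/2}$.

**Definition 6.1.** A scheme is of *Weiszfeld type* if it starts at the origin or at the center of gravity, and each coordinate $x_j^{k+1}$ is a linear combination of

- the numbers $x_j^0,\dots,x_j^k$, and
- $j$th partial derivatives at $x^0,\dots,x^k$ of functions $f_\mu$, or of $f$ where it is differentiable.

The coefficients and the values of $\mu$ may depend arbitrarily on $j$, $k$ and the data.

The definition covers the iterations of [4,5] and the steps (4) and (7) of [3]. It allows arbitrary stepsizes, momentum terms and decreasing smoothing parameters. The proof below adapts the classical chain construction [24].

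**Theorem 6.1.** *Let $p>2$, $n\ge2$ and $\delta=(8^pn^{p+1})^{-1/(p-2)}$. There is a median problem with $2n-1$ points in $\mathbb R^n$ on which every Weiszfeld-type scheme satisfies*
$$f(x^k)\ge(1+\delta^2/3)f^*\qquad\text{for all }k\le n-2.$$
*Hence, when the dimension is unrestricted, such schemes need $\Omega_p(\varepsilon^{-(p-2)/(2p+2)})$ iterations.*

**Proof.** Let $e_j$ be the unit vectors. Take the points $\pm b_j$ with weight $1$, where $b_j=e_j+e_{j+1}$ and $1\le j<n$. Add the point $e_1$ with weight $\delta$. Both possible starting points are multiples of $e_1$.

Suppose that $x$ is supported on $\{1,\dots,k+1\}$, and let $j\ge k+3$. Demand points whose $j$th coordinate is zero contribute nothing to the $j$th partial derivative. The other points come in opposite pairs with support disjoint from that of $x$, so their contributions cancel. By induction, $x^k$ is supported on $\{1,\dots,k+1\}$. In particular, $x_n^k=0$ for $k\le n-2$.

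Let $x_n=0$ and put $s_j=(x_j-x_{j+1})/2$, so that $x_1=2\sum_js_j$. Keep only coordinates $j$ and $j+1$ of $b_j-x$ and $b_j+x$, and interchange them in the second vector. The triangle and power mean inequalities give
$$\|x-b_j\|_p+\|x+b_j\|_p\ge2\|(1-s_j,1+s_j)\|_p\ge2^{1+1/p}\sqrt{1+s_j^2}.$$
Also $\|x-e_1\|_p\ge1-x_1$. Therefore
$$f(x)-f(0)\ge2\sum_j\Bigl(\sqrt{1+s_j^2}-1-\delta s_j\Bigr)\ge2n\bigl(\sqrt{1-\delta^2}-1\bigr)\ge-2n\delta^2.$$

Now let $\rho=4n\delta\le1/2$. We apply the inequality $(a^p+b)^{1/p}\le a+2^{p-2}b$, valid for $a\ge1/2$ and $b\ge0$, to each distance from $\rho\mathbf 1$. Here $b\le n\rho^p$ is the contribution of the coordinates outside the support of the demand point. We obtain
$$f(\rho\mathbf 1)-f(0)\le-\delta\rho+n^2(2\rho)^p=-3n\delta^2.$$
Thus $f(x^k)-f^*\ge n\delta^2$, while $f^*\le f(0)\le3n$. □

### 6.2. Non-constant λ-weights

The next result holds for every non-constant $\lambda$. The construction makes the solutions of a linear system correspond to the points at which the distances appear in a prescribed order.

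**Theorem 6.2.** *Let $1<p<\infty$, $\lambda_1<\lambda_M=1$ and $0<\delta\le1$. Let $\gamma$ be the smallest positive difference $\lambda_{i+1}-\lambda_i$. Consider $m\le M/4-3$ inequalities*
$$\ell_k(x)=b_k^{\mathrm T}x-c_k\le0,$$
*with coefficients in $[-1,1]$, that have a common solution in $[-1,1]^n$. In $O(Mn)$ operations one can construct demand points, weights and a number $\varepsilon$ with*
$$\log(1/\varepsilon)=O_p\bigl(\log(Mn/(\gamma\delta))\bigr)$$
*such that every $\varepsilon$-optimal solution of Problem (1) satisfies $\ell_k(x)\le\delta$ for all $k$.*

**Proof.** Append the inequalities $\pm x_1-1\le0$, so that now $m\le M/4-1$. Put $V(x)=\max_{1\le k\le m}\ell_k(x)_+$. Then $|x_1|\le1+V(x)$. Let $\bar x\in[-1,1]^n$ be a solution of the system.

*Affine functions.* Split $\{1,\dots,M\}$ into maximal blocks on which $\lambda$ is constant. There are at least two blocks. If their number is odd, set aside the smaller of the first and the last. Group the other blocks into consecutive pairs, and call the indices of the larger block of each pair *active*, breaking ties arbitrarily. At least $M/4$ indices are active.

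Give the groups, including the block set aside, the levels $0,4Mn,8Mn,\dots$ in order. Let $L_i$ be the level of index $i$. Choose distinct active indices $i_0,\dots,i_m$, where $i_0$ has the largest $\lambda$-weight of all active indices. Let $\varsigma_k=1$ if $i_k$ lies in the lower block of its pair, and $\varsigma_k=-1$ otherwise.

Define $b_0$ by
$$\sum_{k=0}^m\lambda_{i_k}\varsigma_kb_k=0,$$
taking $b_0=0$ if $\lambda_{i_0}=0$. Then $\|b_0\|_\infty\le m$. Put $\ell_0(x)=b_0^{\mathrm T}x-\|b_0\|_1$ and
$$y_{i_k}(x)=L_{i_k}+\varsigma_k\ell_k(x)\quad(0\le k\le m),\qquad y_i(x)=L_i\quad\text{for all other }i.$$
By the choice of $b_0$, the sum $\sum_i\lambda_iy_i(x)$ is a constant $C$.

At $\bar x$ we have $-2Mn\le\ell_k\le0$ for $0\le k\le m$. Hence $\lambda_i<\lambda_{i'}$ implies $y_i(\bar x)\le y_{i'}(\bar x)$. At an arbitrary $x$, interchanging $i_k$ with an index of the other block of its pair adds at least $\gamma\ell_k(x)$ to the sum whenever $\ell_k(x)>0$. Consequently,
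$$\operatorname{OM}(y(\bar x))=C,\qquad\operatorname{OM}(y(x))\ge C+\gamma V(x)\quad\text{for all }x. \tag{10}$$

*Distances.* Let $\eta=\gamma\delta/(5M)$. Add $\eta x_1$ to each $y_i$ that is constant, and write the resulting functions as $\tilde y_i(x)=g_i^{\mathrm T}x+y_i(0)$, with $g_i\ne0$. Let $p'=p/(p-1)$ and $q=\min\{p,p'\}$, and set
$$\Lambda=\max_i|y_i(0)|+\bigl(2(Mn^2)^q/\eta\bigr)^{1/(q-1)},\qquad\Lambda_i=\Lambda+y_i(0).$$
Take $\omega_i=\|g_i\|_{p'}$, and let $u_i$ be the $\ell_p$ unit vector with $g_i^{\mathrm T}u_i=\omega_i$. Define $a_i=-\Lambda_iu_i/\omega_i$. Then $d_i(x)=\|\Lambda_iu_i+\omega_ix\|_p$, and Hölder's inequality gives
$$d_i(x)\ge\Lambda+\tilde y_i(x)\qquad\text{for all }x. \tag{11}$$

Clarkson's inequalities [25] imply that $\|u+v\|_p+\|u-v\|_p\le2(\|u\|_p^q+\|v\|_p^q)^{1/q}$ for all vectors $u,v$. Since $\|\omega_i\bar x\|_p\le Mn^2$, we get
$$d_i(\bar x)+d_i(-\bar x)\le2\Lambda_i+2(Mn^2)^q\Lambda_i^{1-q}\le2\Lambda_i+\eta.$$
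Together with (11) at $-\bar x$, this yields $d_i(\bar x)\le\Lambda+\tilde y_i(\bar x)+\eta$.

*Conclusion.* Put $C_0=\sum_i\lambda_i\Lambda_i>0$. The function $\operatorname{OM}$ is monotone, and adding a constant $c$ to all its arguments adds $c\sum_i\lambda_i$, where $\sum_i\lambda_i\le M$. Hence (10) and the bounds on $d_i$ give
$$F(\bar x)\le C_0+2M\eta,\qquad F(x)\ge C_0+\gamma V(x)-M\eta\bigl(1+V(x)\bigr).$$
Take $\varepsilon=M\eta/(C_0+2M\eta)$, which has the stated size. An $\varepsilon$-optimal $x$ satisfies $F(x)\le C_0+3M\eta$. Therefore $(\gamma-M\eta)V(x)\le4M\eta$, and so $V(x)\le\delta$. □

For instance, fix $p$ and consider the center problem, a cent-dian problem with fixed parameter, the $k$-centrum problem with $k<M$, or the weights $(1,2,\dots,M)$ proposed in [3]. An analogue of Theorem 5.1 for any of them would solve the systems of Theorem 6.2 in $O(mn\log^{O(1)}(mn/\delta))$ operations. No such algorithm is known even for dense linear equations.

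## 7. Concluding remarks

For the median problem, the range $p>2$ is a real obstacle to Weiszfeld's method, but it is not an obstacle to computation in nearly linear time. What is needed is a step that couples the coordinates, and a network flow provides one. The ranks behave differently: at high accuracy, a single increment in the $\lambda$-weights already brings in linear programming.

Theorem 5.1 does not cover $p<2$ or $p=\infty$. It counts real operations, and we have studied neither the bit complexity nor the practical performance of the method. Theorem 6.2 is a reduction and not an unconditional lower bound. It would be interesting to know whether the factor $p$ in Theorem 5.1 can be removed.

## Appendix A

We keep the notation of Theorem 4.1. The first lemma follows the approach of [16].

**Lemma A.1.** *In $\tilde O(Mn)$ operations one can find $0<\theta\le\eta/(2N)$ and $y>0$ such that $(\bar A+\theta I)y>0$ and all $y_v$ and $1/y_v$ are moderate.*

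**Proof.** Put $A_\theta=\bar A+\theta I$, and call $y$ *good for $\theta$* if $\frac12\mathbf 1\le A_\theta y\le\frac32\mathbf 1$. The matrix $A_\theta$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. A good vector is therefore nonnegative, and it satisfies
$$\frac1{2(A_\theta)_{vv}}\le y_v\le\frac{3\sqrt N}{2\theta}.$$
For $\theta=4NU^2$, the vector $\mathbf 1/\theta$ is good.

Suppose that $y$ is good for $\theta$, and let $Y=\operatorname{diag}(y)$. The matrix $YA_\theta Y$ has positive row sums, so it is diagonally dominant. Thus (A) solves systems with matrix $A_\theta$ to relative error $1/4$ in the norm $\|\cdot\|_{A_\theta}$.

Starting from $y'=0$, repeatedly add to $y'$ such an approximation of $A_\theta^{-1}(\mathbf 1-A_{\theta/2}y')$. Since $\frac12A_\theta\preceq A_{\theta/2}\preceq A_\theta$, each repetition multiplies $\|y'-A_{\theta/2}^{-1}\mathbf 1\|_{A_\theta}$ by at most $\frac12+\frac14$. The eigenvalues of $A_\theta$ and their reciprocals are moderate. After $\tilde O(1)$ repetitions we therefore have $\|A_{\theta/2}y'-\mathbf 1\|_2\le1/2$, so $y'$ is good for $\theta/2$.

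We stop at the first $\theta\le\eta/(2N)$, which is reached after $\tilde O(1)$ halvings. □

**Lemma A.2.** *The function $J$ in the proof of Theorem 4.1 can be minimized over the feasible steps, up to $\eta/32$, in $\tilde O(Mn)$ operations.*

**Proof.** Add a node $0$ with $\Delta_0=0$. Up to a constant,
$$J(\Delta)=\sum_vb_v\Delta_v+\sum_{e=(v,v')}k_e(\Delta_v-\Delta_{v'}-c_e)_+ ,$$
with one arc $e$ for each breakpoint, $k_e\ge0$, and moderate data. The feasible steps are described by bounds $l_v\le\Delta_v\le u_v$, where $l_v\le0\le u_v$.

Round the data to multiples of a number $\nu$, rounding the bounds towards zero. The values of $J$ and its minimum change by at most a moderate multiple of $\nu$. We can therefore take $1/\nu$ to be a moderate integer and solve the rounded problem exactly.

Represent the bounds by arcs $(v,0)$ and $(0,v)$ of infinite capacity and costs $u_v$ and $-l_v$. The linear programming dual is then a minimum cost flow problem with capacities $k_e$, costs $c_e$, and net inflow $b_v$ at each node $v\ne0$. Routing all demands through node $0$ gives a feasible flow, which reduces it to a circulation problem. For the purpose of finding an optimal flow, the infinite capacities may be replaced by a sufficiently large moderate number.

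The network has $\tilde O(N)$ arcs. Let $S$ consist of node $0$ and the smaller side of the bipartite graph, so that $|S|=2\min\{M,n\}+1$. Every arc has an endpoint in $S$, and we subdivide those with both endpoints in $S$.

At most $\tilde O(1)$ arcs join any two nodes. To remove these repetitions, split each node of $S$ into $\tilde O(1)$ copies. Connect the copies through new nodes on the other side, using uncapacitated arcs of zero cost. The result is a simple bipartite network with $\tilde O(N)$ arcs and $n_1=\tilde O(\min\{M,n\})$ nodes on one side. By (C), an optimal flow is found in
$$\tilde O\bigl(\min\{M,n\}\,(M+n)\bigr)=\tilde O(Mn)$$
operations.

Finally, let $\Delta_v$ be the shortest distance from $v$ to node $0$ in the residual network, taken with the original infinite capacities. These values satisfy complementary slackness, so they solve the rounded problem. A simple path has at most $2n_1$ arcs, and hence the Bellman–Ford algorithm computes them within the same bound. □
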